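\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\bar\phi}

\title{Permutation change-point tests can be made robust to local dependency at vanishing cost on independent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation tests for change-points apply to data of any type, but they can lose their level when neighboring observations are dependent. Permuting blocks instead can destroy their power. We show that this trade-off is asymptotically unnecessary. From any level-$\alpha$ permutation test on $n$ observations, on any sample space, we construct a test on $(1+\eps)n$ observations that has finite-sample level $\alpha$ for every stationary $m$-dependent sequence with $m<cn$. Against every sequence of independent observations with at most $J$ change-points and segments of relative length at least $\eps$, it loses at most $\eps$ in power. Here $0<\eps\le\min(\alpha,1/2)$, the constant $c>0$ depends only on $\eps$ and $J$, and $n\ge 1/c$. A dimension-free bound on the level holds under $\beta$-mixing. For $\alpha<1/2$, the costs in sample size and in power can both vanish for all permutation tests if and only if $m=o(n)$. The extra observations cannot be omitted, even for $m=1$ and $J=2$, and the dimension-free bound has no analogue under $\rho$-mixing or strong mixing. The construction is explicit, but its constants are too large for practical use.
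\end{abstract}

\section{Introduction}

Given observations $y_1,\dots,y_n$ in time order, a change-point test asks whether their distribution stays the same. When the observations are long vectors, networks or other objects, the null distribution of a test statistic is seldom known, and it is usual to calibrate by permutation. This works for scans based on similarity graphs \citep{CZ15,CC19}, for energy distances \citep{MJ14}, and for any other statistic. It does, however, require exchangeability, which serial dependence usually breaks.

\citet{C19} proposed circular block permutation as a remedy for the graph-based scan. Simulations in that paper indicate two properties: the level is maintained under local dependence, and almost no power is lost if the observations happen to be independent. Neither property is proved there. Together they suggest a general question. \emph{Can every permutation test be protected against local dependence without losing power on independent data, and how long a range of dependence can be covered in this way?}

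Existing results under dependence concern particular statistics. \citet{K07} justified block permutation for changes in a univariate mean. \citet{ZZS26} use self-normalization for object-valued series, and \citet{CXZ26} use a multiplier bootstrap for projected characteristic functions in high dimension. \citet{GDRG26} keep the level of a Hamiltonian path scan by running it on interlaced subsequences. Protection can be expensive: see the experiments on block length in \citet{S26} and, for regression, the results of \citet{PP16}. The only reduction we know that preserves the power of an arbitrary test is thinning. Keeping every $(m+1)$-th observation of an $m$-dependent sequence restores independence, and multiplies the required sample size by $m+1$.

We reduce this factor from $m+1$ to $1+o(1)$ whenever $m=o(n)$, with a loss of $o(1)$ in power. The null hypothesis is any stationary $m$-dependent sequence. The alternatives are independent sequences whose segments each occupy a fixed, or sufficiently slowly vanishing, fraction of the sample. Nothing is assumed about the sample space, the distributions or the statistic, and all of them may change with $n$. Thus any detection boundary that a permutation test attains against such alternatives is also attained under the much larger dependent null hypothesis, with the same leading constant in the sample size.

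Two earlier works on permutation tests without serial dependence are close to ours. \citet{DDM25} show that permuting bins of observations nearly preserves the power of permutation tests with quadratic statistics. \citet{KH24} show in location models that a small subgroup can be used for calibration without letting the signal leak into the reference distribution. We use such a subgroup in one step of our construction. The additional difficulties here are that the statistic is arbitrary and that the change-points are unknown.

Section~\ref{sec:review} recalls the setting. Section~\ref{sec:framework} gives the construction and the main theorem, and Section~\ref{sec:necessity} shows that three of its conditions are needed. Section~\ref{sec:discussion} discusses the block size and dependent alternatives. The proofs are in the Appendix.

\section{A brief review of permutation and block permutation}\label{sec:review}

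Let $\Y$ be a measurable space and write $[n]=\{1,\dots,n\}$. A test on $n$ observations is a measurable function $\phi:\Y^n\to[0,1]$, whose value is the probability of rejection. For $\alpha\in(0,1)$, we call $\phi$ a \emph{level-$\alpha$ permutation test} if
\begin{equation}\label{eq:perm}
\frac1{n!}\sum_{\pi}\phi(y_{\pi(1)},\dots,y_{\pi(n)})\le\alpha\qquad\text{for all }y\in\Y^n .
\end{equation}
Rejecting when the exact or Monte Carlo permutation $p$-value of a statistic is at most $\alpha$ gives such a test. In \citet{CZ15} the statistic is built from a similarity graph on the observations. The edges that join $\{y_1,\dots,y_t\}$ to the remaining observations are counted, and the standardized counts are scanned over $t$. Circular block permutation (CBP) \citep{C19} replaces the $n!$ permutations by a random rotation of the sequence followed by a permutation of consecutive blocks of size $L$.

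An \emph{alternative} $\lambda$ consists of fractions $0=\theta_0<\theta_1<\dots<\theta_{J+1}=1$ and distributions $F_0,\dots,F_J$ on $\Y$, which need not be distinct. For a sample size $k$, let $\E^k_\lambda$ denote expectation when $y_1,\dots,y_k$ are independent and
\[
y_i\sim F_j\qquad\text{for }\theta_j<i/k\le\theta_{j+1}.
\]
The \emph{spacing} of $\lambda$ is $\min_j(\theta_{j+1}-\theta_j)$.

Under the null hypothesis the observations come from a strictly stationary sequence with law $Q$. Let $\beta_Q(k)$ be the total variation distance between the joint law of $(y_i)_{i\le0}$ and $(y_i)_{i\ge k}$ and the product of their laws. The sequence is $\beta$-mixing if $\beta_Q(k)\to0$, and $m$-dependent if $\beta_Q(m+1)=0$. The coefficient $\rho_Q(k)$ is the maximal correlation between the same two families. It dominates the strong mixing coefficient.

\section{A sheared block permutation framework for arbitrary tests}\label{sec:framework}

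The level alone is easy to secure. If gaps of length $m$ are left between blocks, the blocks of a stationary $m$-dependent sequence are independent and identically distributed. The difficulty is the power.

For example, let the data be $n/2$ zeros followed by $n/2$ ones. Let the statistic be the largest absolute difference between the sums over two adjacent intervals of length $h=\lceil2\log_2n\rceil$. Its observed value is $h$, and its permutation $p$-value is at most $2n2^{-h}\le 2/n$. Now permute blocks of size $L$, where $h\le L=o(n)$. With probability tending to one, a block of zeros lands next to a block of ones. The CBP $p$-value of this statistic therefore tends to one.

Our test has two parts. The \emph{baseline} is a block permutation test built from $\phi$. The \emph{alarm} uses the data to predict whether the baseline is less powerful than $\phi$. Such a loss can occur only if $\phi$ is sensitive to replacing a small fraction of its input by observations from another segment. That sensitivity is itself strong evidence of a change, and it can be certified under dependence at almost no cost in level.

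\subsection{The construction}\label{sec:construction}

Fix $J\ge1$, $0<\eps\le\min(\alpha,1/2)$ and a test $\phi$ satisfying \eqref{eq:perm}. Let $A$ be a large constant depending only on $J$. Choose a prime $a\in[A\eps^{-10},2A\eps^{-10}]$ and set
\[
b=a+J,\qquad q=a^{J+8},\qquad K=bq,\qquad \kappa=\frac1{\eps\sqrt b}.
\]
Suppose that $n\ge100K/\eps^2$ and that $N\ge(1+\eps)n$ observations are available. We write $\E^*$ for an average over auxiliary randomness with the data held fixed.

\begin{enumerate}[(1)]
\item \emph{Blocks, strata and windows.} Let $L=\lceil(1+\eps/2)n/K\rceil$. For $k\in[K]$, block $k$ consists of the $L$ observations following time $\lfloor(k-1)N/K\rfloor$. Discard the other observations and call the retained sequence $x=(x_1,\dots,x_M)$, where $M=KL$. Divide $[M]$ into consecutive \emph{strata} $S_1,\dots,S_b$, each with $q$ blocks and $\ell=qL$ indices. Divide the argument positions of $\phi$ into \emph{windows}
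\[
W_k=\{i\in[n]:(k-1)/b<i/n\le k/b\},\qquad k\in[b].
\]
Let $\bphi$ be the average of $\phi$ over all permutations within windows. It also satisfies \eqref{eq:perm}. A permutation $\sigma$ of the blocks is regarded as a permutation of $[M]$, and $x^\sigma=(x_{\sigma(1)},\dots,x_{\sigma(M)})$.

\item \emph{The baseline.} A \emph{selection} is an injection $I:[n]\to[M]$, and $x_I=(x_{I(1)},\dots,x_{I(n)})$. We use three selections:
\begin{itemize}
\item $I_0$ maps each $W_k$, in order, to the first $|W_k|$ indices of $S_k$;
\item $I_1$ maps each $W_k$ into $S_k$ by independent uniform injections;
\item $I_2=\sigma\circ I_1$, where $\sigma$ is an independent uniform block permutation.
\end{itemize}
Put $f(x)=\E^*\bphi(x_{I_1})$ and $\mu(x)=\E^*\bphi(x_{I_2})$. Thus $\mu$ is the average of $f$ over block permutations.

\item \emph{Candidates and pools.} A \emph{candidate} is an integer vector $s=(s_1,\dots,s_J)$ such that, with $s_0=0$ and $s_{J+1}=b+1$,
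\[
a_j:=s_{j+1}-s_j-1\ge\eps b/2,\qquad j=0,\dots,J.
\]
It names the strata that are supposed to contain the change-points. \emph{Pool} $j$ is the union of the $a_j$ strata strictly between $s_j$ and $s_{j+1}$. Note that $\sum_ja_j=a$. For a \emph{word} $v\in\{0,\dots,J\}^n$ and a function $g$ on $\Y^n$, let $U(v;g)$ be the average of $g(x_I)$ over all selections $I$ such that $I(i)$ lies in pool $v_i$ for every $i$.

\item \emph{The alarm.} Let $T_s$ be the set of integer vectors $t$ with $(s_j-1)\ell\le t_j\le s_j\ell$ for $j\in[J]$. If the change-points of $x$ were $t$, then $x_{I(i)}$ would come from segment
\[
v(I,t)_i=\#\{j:t_j<I(i)\}.
\]
Call $I$ \emph{light} if it takes at most $(1+\eps/4)n/b$ indices from each stratum. The selections $I_0$ and $I_1$ are always light. For light $I$ and $t\in T_s$, the pools are large enough to fill the word $v(I,t)$; see \eqref{eq:spare}. Define
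\begin{gather*}
h_0(t)=U(v(I_0,t);\phi),\qquad h_1(t)=\E^*U(v(I_1,t);\bphi),\\
h_2(t)=\E^*\big[U(v(I_2,t);\bphi)\,\one\{I_2\text{ is light}\}\big].
\end{gather*}
These are predictions of $\phi$, $f$ and $\mu$, computed from the pools alone. Let
\[
D_s(x)=\max\Big\{0,\ \max_{t\in T_s}h_0(t)-\min_{t\in T_s}h_1(t),\ \max_{t\in T_s}h_2(t)-\alpha\Big\}.
\]
The alarm for $s$ \emph{rings} if $D_s(x)>\sqrt\kappa$.

\item \emph{Shears.} Number the $a$ strata in the pools by $k\in\mathbb Z_a$, and the blocks in each of them by $z\in\mathbb Z_a^{J+8}$. For $u\in\mathbb Z_a^{J+8}$, the \emph{shear} $\sigma_u$ is the block permutation
\[
(k,z)\mapsto(k+\langle u,z\rangle,\,z)
\]
that fixes all other blocks. The shears form a group of order $q$. Let $\chi_s(x)=1$ if
\[
D_s(x)>\sqrt\kappa\quad\text{and}\quad\#\{u:D_s(x^{\sigma_u})>\sqrt\kappa\}\le qb^{-J-1},
\]
and let $\chi_s(x)=0$ otherwise.

\item \emph{The test.} With $\alpha_0=\alpha-1/b$, and summing over all candidates, put
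\begin{equation}\label{eq:psi}
\psi=\min\Big\{1,\ \frac{\alpha_0f}{\max(\alpha_0,\mu)}+\sum_s\chi_s\Big\}.
\end{equation}
\end{enumerate}

The shears come from the classical linear construction of orthogonal arrays. Since $a$ is prime, a shear with $u\ne0$ gives each of the $a$ strata exactly $q/a$ blocks from each of them. For the correct candidate, all pools then have the same composition. This is the analogue for blocks of the subgroups without leak in \citet{KH24}. A uniform block permutation leaves imbalances that a sensitive test can detect.

\subsection{Level and power}

\begin{theorem}\label{thm:main}
For every $J\ge1$ there is a constant $C_J$ with the following property. Let $0<\eps\le\min(\alpha,1/2)$, $B=\eps^{-C_J}$, $n\ge B$ and $N\ge(1+\eps)n$. For every measurable space $\Y$ and every level-$\alpha$ permutation test $\phi$ on $n$ observations, there is a test $\psi$ on $N$ observations such that:
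\begin{enumerate}[(a)]
\item for every stationary law $Q$,
\[
\E_Q\psi\le\alpha+B\,\beta_Q(\lceil n/B\rceil);
\]
\item for every alternative $\lambda$ with at most $J$ change-points and spacing at least $\eps$,
\[
\E^N_\lambda\psi\ge\E^n_\lambda\phi-\eps .
\]
\end{enumerate}
One may take the test \eqref{eq:psi}, constructed with $\eps/(J+1)$ in place of $\eps$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. By (a), the level is at most $\alpha$ for all stationary $m$-dependent sequences with $m<n/B$. So, for fixed $J$ and small $(m+1)/n$, one may take $\eps=((m+1)/n)^{1/C_J}$. For fixed $\eps$ and $J$, the level holds asymptotically for each stationary $\beta$-mixing sequence, however slowly it mixes.

\begin{corollary}\label{cor:free}
Fix $\alpha$ and let $m_n=o(n)$. There is a sequence $\eps_n\to0$ with the following property for all large $n$. For every level-$\alpha$ permutation test $\phi_n$ on $n$ observations, on any space, some test $\psi_n$ on $\lceil(1+\eps_n)n\rceil$ observations has level $\alpha$ for all stationary $m_n$-dependent sequences, and has power at least that of $\phi_n$ minus $\eps_n$ against every alternative with spacing at least $\eps_n$.
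\end{corollary}

\begin{proof}
An alternative with spacing at least $1/k$ has fewer than $k$ change-points. For each integer $k\ge\max(2,1/\alpha)$, Theorem~\ref{thm:main} with $J=k$ and $\eps=1/k$ applies, with $m_n<n/B$, for all large $n$. Let $k$ tend to infinity slowly enough with $n$.
\end{proof}

\begin{remark}
Take $\phi$ to be the edge-count scan of \citet{CZ15}. Then the two properties sought by \citet{C19} can be achieved together, in the sense of Corollary~\ref{cor:free}, for every similarity graph and in every dimension. No condition on hubs or on the number of edges is needed. The test that achieves them is \eqref{eq:psi}, and we make no claim about the level of CBP itself.
\end{remark}

\section{Necessity of the conditions}\label{sec:necessity}

In this section $\alpha\in(0,1/2)$ is fixed. The first result is the converse of Corollary~\ref{cor:free}.

\begin{theorem}\label{thm:range}
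Let $\Y=\mathbb R$ and $N_n/n\to1$. Suppose that $m_n\ge cn$ for some $c>0$ along a sequence of $n$ tending to infinity. There are level-$\alpha$ permutation tests $\phi_n$, and alternatives $\lambda_n$ with one change-point at $\theta_1=1/2$, such that along this sequence
\[
\limsup\big(\E^{N_n}_{\lambda_n}\psi_n-\E^n_{\lambda_n}\phi_n\big)<0
\]
whenever $\psi_n$ has level $\alpha$ for all stationary $m_n$-dependent Gaussian sequences.
\end{theorem}

The $\eps n$ extra observations might appear to be a technical convenience. In fact, without them even $1$-dependence can be costly.

\begin{theorem}\label{thm:extra}
For all large $n$ there are a finite space $\Y$, a level-$\alpha$ permutation test $\phi$ on $n$ observations, a prior on alternatives with two change-points and spacing at least $1/10$, and a stationary $1$-dependent law $Q$, with the following property. The average power of $\phi$ is at least $0.99$, while every test $\psi$ on $n$ observations has average power at most $8\E_Q\psi+0.01$.
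\end{theorem}

At $\alpha=0.05$, no test on $n$ observations that is valid under $1$-dependence has average power above $0.41$ in this example. By Corollary~\ref{cor:free}, $o(n)$ further observations restore the average power to $0.99-o(1)$.

The last result shows that the type of mixing matters.

\begin{theorem}\label{thm:rho}
Let $N\ge n\ge\max(20,2/\alpha)$ and $\delta>0$. For $\Y=\mathbb R^d$ with $d$ large enough, there are a level-$\alpha$ permutation test $\phi$ on $n$ observations, a prior on alternatives with one change-point and spacing at least $1/10$, and a stationary law $Q$ with $\rho_Q(k)\le\delta(1-1/N)^k$ for all $k\ge1$, with the following property. The average power of $\phi$ is at least $0.99$, while every test $\psi$ on $N$ observations has average power at most $4\E_Q\psi$.
\end{theorem}

Since $\delta$ and $N/n$ are arbitrary, Theorem~\ref{thm:main} becomes false if $\beta_Q$ is replaced by the $\rho$-mixing or the strong mixing coefficient. No increase in sample size that is independent of the dimension repairs it. The three theorems are proved in Appendices~\ref{app:range}--\ref{app:rho}.

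\section{Discussion}\label{sec:discussion}

\subsection{Choice of the block size}

\citet{C19} selects $L$ from the data, increasing it until the scan stabilizes. Theorem~\ref{thm:main} shows that, asymptotically, the range of dependence need not be estimated in order to keep the power on independent data. A number of blocks that depends only on $\eps$ and $J$ suffices for all statistics and dimensions. Our value of $K$ is polynomial in $1/\eps$ but very large, and the averages in Section~\ref{sec:construction} are expensive. The theorem describes what is attainable and does not provide a practical procedure. We do not know the best exponent $C_J$.

\subsection{Extension to dependent alternatives}

Part (b) concerns independent data, which is the setting in which $\phi$ is a legitimate competitor. For $m_0$-dependent data, a natural competitor divides time into periods of length $P=L_0+m_0$ and permutes the short blocks
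\[
y'_i=(y_{(i-1)P+1},\dots,y_{(i-1)P+L_0}).
\]
Suppose that $y$ is $m_0$-dependent and is stationary between change-points that are multiples of $P$. Then the $y'_i$ are independent and piecewise identically distributed. If $y$ is stationary, so is $y'$, and its coefficient at lag $k$ is at most $\beta_Q((k-1)P+1)$. Theorem~\ref{thm:main} therefore applies on the space $\Y^{L_0}$. On these dependent alternatives, under the conditions of the theorem, any test that permutes $n$ short blocks is matched up to $\eps$ by a test on $(1+\eps)n$ periods. The new test remains valid for ranges of dependence of order $nP/B$.

Power against other alternatives can be added. Let $\xi$ be any test whose average over the permutations of our $K$ blocks is at most $\eps\alpha$. Then $\min\{1,(1-\eps)\psi+\xi\}$ satisfies (a) by the same proof, satisfies (b) with a loss of $2\eps$, and is always at least as powerful as $\xi$.

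\begin{thebibliography}{99}

\bibitem[Cai et~al.(2026)]{CXZ26}
Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

\bibitem[Chen(2019)]{C19}
Chen, H. (2019). Change-point detection for multivariate and non-Euclidean data with local dependency. arXiv:1903.01598.

\bibitem[Chen and Zhang(2015)]{CZ15}
Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.} \textbf{43} 139--176.

\bibitem[Chu and Chen(2019)]{CC19}
Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} \textbf{47} 382--414.

\bibitem[Domingo-Enrich et~al.(2025)]{DDM25}
Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.

\bibitem[Gebelein(1941)]{G41}
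Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} \textbf{21} 364--379.

\bibitem[Ghoshal et~al.(2026)]{GDRG26}
Ghoshal, S., Dawn, T., Roy, A. and Ghosh, A. K. (2026). Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension. arXiv:2612.23958.

\bibitem[Hoeffding(1952)]{H52}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} \textbf{23} 169--192.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\bibitem[Kirch(2007)]{K07}
Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. \emph{J. Statist. Plann. Inference} \textbf{137} 2453--2474.

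\bibitem[Koning and Hemerik(2024)]{KH24}
Koning, N. W. and Hemerik, J. (2024). More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika} \textbf{111} 441--458.

\bibitem[Matteson and James(2014)]{MJ14}
Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.} \textbf{109} 334--345.

\bibitem[Preinerstorfer and P\"otscher(2016)]{PP16}
Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} \textbf{32} 261--358.

\bibitem[Song(2026)]{S26}
Song, H. (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.

\bibitem[Yu(1994)]{Y94}
Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} \textbf{22} 94--116.

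\bibitem[Zhang et~al.(2026)]{ZZS26}
Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.

\end{thebibliography}

\appendix

\section{Proofs for theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

An alternative with fewer than $J$ change-points can be written as one with exactly $J$ by dividing one segment into equal parts. This reduces the spacing by a factor of at most $J+1$. After replacing $\eps$ by $\eps/(J+1)$, it is therefore enough to treat exactly $J$ change-points, with the parameters of Section~\ref{sec:construction}. Once $A$ is fixed, we choose $C_J$ so that $B\ge100K/\eps^2$. This is possible because $K$ is polynomial in $1/\eps$ and the original $\eps$ is at most $1/2$.

Below, $C$ denotes constants that depend only on $J$, and not on $A$ provided that $A$ is large enough. Put $r=\lfloor\eps^2n/20\rfloor$. The choice of parameters gives
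\begin{equation}\label{eq:params}
\ell\le\frac{2n}b,\qquad \frac nr\le40b\kappa^2,\qquad \frac\ell r\le80\kappa^2,\qquad \sqrt q\ge\frac{b^4}{16},\qquad \frac1b\le\kappa\le\frac{\eps^4}{\sqrt A}.
\end{equation}
Let $I$ be light and $t\in T_s$. The letter $j$ occurs in $v(I,t)$ only at positions that $I$ maps to the strata numbered $s_j$ to $s_{j+1}$. The number of members of pool $j$ that this word leaves unused is therefore at least
\begin{equation}\label{eq:spare}
a_j\ell-(a_j+2)\Big(1+\frac\eps4\Big)\frac nb\ \ge\ \frac{\eps^2n}8-\frac{3n}b\ \ge\ 2r .
\end{equation}

\medskip\noindent\emph{Level.}
The count in the definition of $\chi_s$ is constant on each orbit of the shear group. Hence $\sum_u\chi_s(x^{\sigma_u})\le qb^{-J-1}$ for every $x$. Summing over cosets shows that the average of $\chi_s$ over all block permutations is at most $b^{-J-1}$. There are at most $b^J$ candidates, and $\mu$ is invariant under block permutations. So, for every $x$, the average of $\psi$ over block permutations is at most
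\[
\frac{\alpha_0\mu}{\max(\alpha_0,\mu)}+\frac1b\le\alpha .
\]
Thus $\E\psi\le\alpha$ when the blocks are independent and identically distributed.

Consecutive blocks are separated by at least $\lfloor N/K\rfloor-L\ge\eps n/(4K)\ge n/B$ discarded observations. Under a stationary $Q$ the blocks have a common law. Applying the definition of $\beta_Q$ at each of the $K-1$ gaps, as in \citet{Y94}, shows that their joint law is within $(K-1)\beta_Q(\lceil n/B\rceil)$ of the product law in total variation. This proves (a).

\medskip\noindent\emph{Power.}
Fix $\lambda$ with $J$ change-points and spacing at least $\eps$, and write $\E=\E^N_\lambda$. From now on, $s_j=\lceil b\theta_j\rceil$. This is a candidate, since $a_j\ge\eps b-2\ge\eps b/2$. Pool $j$ consists of independent observations from $F_j$, and the true change-points of $x$ form a vector $t^*\in T_s$. We say that an index has \emph{type} $j$ if it lies in segment $j$. Let $\cR$ be the $\sigma$-field generated by the functions of the pools that are symmetric within each pool. The proof rests on two lemmas.

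\begin{lemma}\label{lem:shear}
For every $u\ne0$, we have $\P(D_s(x^{\sigma_u})>\sqrt\kappa)\le Cb^{-J-2}$.
\end{lemma}

\begin{lemma}\label{lem:predict}
We have $\E\big|\E(f\mid\cR)-h_1(t^*)\big|\le C\kappa$ and $\E(\mu-h_2(t^*))^2\le C\kappa$.
\end{lemma}

Let $\cE=\{D_s(x)>\sqrt\kappa\}$, which belongs to $\cR$. If $\cE$ occurs and $\chi_s=0$, then the alarm rings for more than $qb^{-J-1}-1\ge qb^{-J-1}/2$ nonzero shears. Lemma~\ref{lem:shear} and Markov's inequality give
\begin{equation}\label{eq:p1}
\E\chi_s\ge\P(\cE)-C/b .
\end{equation}
Since $\chi_s$ vanishes outside $\cE$ and $0\le f\le1$,
\begin{equation}\label{eq:p2}
\psi\ge\chi_s+\one_{\cE^c}\Big(f-\frac{(\mu-\alpha_0)_+}{\alpha_0}\Big).
\end{equation}
On $\cE^c$ we have $h_2(t^*)\le\alpha+\sqrt\kappa$. By Lemma~\ref{lem:predict},
\begin{equation}\label{eq:p3}
\E\big[\one_{\cE^c}(\mu-\alpha_0)_+\big]\le\E|\mu-h_2(t^*)|+\sqrt\kappa+1/b\le C\sqrt\kappa .
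\end{equation}

Define $t'\in T_s$ by $t'_j=(s_j-1)\ell+\#\{i\in W_{s_j}:i/n\le\theta_j\}$. The word $v(I_0,t')$ has the letter $j$ exactly where $\theta_j<i/n\le\theta_{j+1}$. Hence $\E h_0(t')=\E^n_\lambda\phi$. On $\cE^c$ we have $h_1(t^*)\ge h_0(t')-\sqrt\kappa$. Since $\cE\in\cR$, Lemma~\ref{lem:predict} gives
\begin{equation}\label{eq:p4}
\E[\one_{\cE^c}f]\ge\E[\one_{\cE^c}h_0(t')]-C\sqrt\kappa\ge\E^n_\lambda\phi-\P(\cE)-C\sqrt\kappa .
\end{equation}
Combining \eqref{eq:p1}--\eqref{eq:p4} with $\alpha_0\ge\eps/2$ and \eqref{eq:params}, we obtain
\[
\E\psi\ge\E^n_\lambda\phi-C\sqrt\kappa/\eps\ge\E^n_\lambda\phi-CA^{-1/4}\eps .
\]
Taking $A\ge C^4$ proves (b). It remains to prove the two lemmas.

\subsubsection{Two auxiliary bounds}

The notation $U(v;g)$ makes sense for any finite family of disjoint pools, with words whose letters name the pools. The first bound says that unused observations make $U(v;g)$ insensitive to small changes in $v$, whatever $g$ is. It adapts the blocking argument for $U$-statistics of \citet{H63}.

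\begin{lemma}\label{lem:replace}
Let the observations be independent, and identically distributed within each pool. Let $0\le g\le1$ and $p\ge1$, and suppose that $v$ leaves at least $r_0>0$ members of each pool unused. There is a constant $c_p$, depending only on $p$, for which the following hold.
\begin{enumerate}[(i)]
\item For $H\subset[n]$, let $g^H$ be obtained from $g$ by integrating each argument $i\in H$ against the law of pool $v_i$. Then
\[
\|U(v;g)-U(v;g^H)\|_p\le c_p\sqrt{|H|/r_0}.
\]
\item Suppose that $v'$ also leaves at least $r_0$ members of each pool unused, that it differs from $v$ in at most $\Delta$ positions, and that pools $v_i$ and $v'_i$ have the same law for every $i$. Then
\[
\|U(v;g)-U(v';g)\|_p\le2c_p\sqrt{\Delta/r_0}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), assume that $H$ is not empty and fix one filling of the positions outside $H$. There are enough observations left for $k=1+\lfloor r_0/|H|\rfloor$ disjoint fillings of $H$. Given the observations used outside $H$, the $k$ resulting values of $g$ are independent with mean $g^H$. By Hoeffding's inequality, their average differs from $g^H$ by at most $c_pk^{-1/2}$ in $L^p$. Averaging this difference over all permutations within pools gives $U(v;g)-U(v;g^H)$. These permutations preserve the joint law, so the norm does not increase.

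For (ii), let $H$ be the set where the words differ. Both words give the same function $g^H$, and $U(v;g^H)=U(v';g^H)$. Apply (i) twice.
\end{proof}

The \emph{table} of a word records how often each letter occurs in each window. The average $U(v;\bphi)$ depends on $v$ only through its table. If two tables are at $\ell_1$ distance $\Delta$, the words can be rearranged within windows so that they differ in at most $\Delta$ positions.

\begin{lemma}\label{lem:counts}
Let $G\subset[M]$ be fixed, let $k\in[b]$, and let $\sigma$ be a uniform block permutation. The counts $|G\cap\sigma(S_k)|$ and $|G\cap I_2(W_k)|$ have means $|G|/b$ and $|W_k||G|/M$, respectively. Both have variance at most $n^2/q$. Moreover, $I_2$ is light with probability at least $1-C\kappa$.
\end{lemma}

\begin{proof}
The first count is a sum of $q$ numbers in $[0,L]$ sampled without replacement, so its variance is at most $qL^2=\ell^2/q$. Given $\sigma$, the second count is hypergeometric. Its conditional mean is $|W_k|/\ell$ times the first count, and its conditional variance is at most $|W_k|$. Its variance is thus at most $|W_k|+|W_k|^2/q\le n^2/q$, because $|W_k|\le n/2$ and $q\le n$.

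The number of indices that $I_2$ takes from a given stratum therefore has mean $n/b$ and standard deviation at most $bn/\sqrt q$. By Markov's inequality and a union bound, $I_2$ fails to be light with probability at most $4b^3/(\eps\sqrt q)\le C\kappa$.
\end{proof}

\subsubsection{Proof for Lemma \ref{lem:shear}}

Let $p=10(J+2)^2$. Let $D'$ be defined in the same way as $D_s$, with the same words, but from pools of the reduced sizes $a_j\ell-r$. By \eqref{eq:spare}, all these words leave at least $r$ members of each reduced pool unused.

\medskip\noindent\emph{Step 1. If all observations in the reduced pools are independent with a common law, then $\|D'\|_p\le C\kappa$.}

Fix a light selection $I$ and $g\in\{\phi,\bphi\}$, and put $X_t=U(v(I,t);g)$. Since $I$ is injective, $v(I,t)$ and $v(I,\tilde t)$ differ in at most $\|t-\tilde t\|_1$ positions. Lemma~\ref{lem:replace}(ii) gives
\[
\|X_t-X_{\tilde t}\|_p\le C\big(\|t-\tilde t\|_1/r\big)^{1/2}.
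\]
We apply dyadic chaining. Let $t^\circ_j=(s_j-1)\ell$, and round each coordinate of $t-t^\circ$ down to a multiple of $2^k$. For $2^k\le\ell$ there are at most $(2\ell/2^k)^J$ rounded vectors. Each determines the rounding at level $k+1$ and is within $J2^k$ of it in $\ell_1$. For $2^k>\ell$ the rounded vector is zero. As $J/p<1/2$,
\[
\Big\|\max_{t\in T_s}|X_t-X_{t^\circ}|\Big\|_p\le C\sum_{k\ge0:\,2^k\le\ell}\Big(\frac{2\ell}{2^k}\Big)^{J/p}\Big(\frac{2^k}r\Big)^{1/2}\le C\sqrt{\ell/r}\le C\kappa .
\]
By Minkowski's inequality, the same bound holds with $h_0$, $h_1$ or $h_2$ in place of $X$.

It remains to consider $t^\circ$. The words $v(I_0,t^\circ)$ and $v(I_1,t^\circ)$ coincide and are constant on each window. Hence $h_0(t^\circ)=h_1(t^\circ)$.

Next, let $V=v(I_2,t^\circ)$, and let $V'$ be a uniform rearrangement of all $n$ letters of $V$. When $I_2$ is light, \eqref{eq:perm} gives $\E^*[U(V';\bphi)\mid I_2]\le\alpha$ for all data. Let $M_j$ be the number of indices in segment $j$ under $t^\circ$. By Lemma~\ref{lem:counts}, the entry of the table of $V$ for window $k$ and letter $j$ has mean $|W_k|M_j/M$ and standard deviation at most $n/\sqrt q$. The total count of the letter $j$ thus has standard deviation at most $bn/\sqrt q$. Given $V$, the corresponding entry for $V'$ is hypergeometric, with variance at most $n$ and mean equal to $|W_k|/n\le2/b$ times that total. So it also has mean $|W_k|M_j/M$, and its standard deviation is at most $3n/\sqrt q$.

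The $\ell_1$ distance $\Delta$ between the two tables therefore satisfies $\E^*\Delta\le Cbn/\sqrt q\le Cn/b$. By Lemma~\ref{lem:replace}(ii) and the inequalities of Minkowski and Jensen,
\[
\|(h_2(t^\circ)-\alpha)_+\|_p\le C(\E^*\Delta/r)^{1/2}\le C\kappa .
\]
This completes Step 1.

\medskip\noindent\emph{Step 2. Comparison with the sheared data.}

Put $\omega_j=a_j/a$. After a nonzero shear, a pool of size $\nu$ contains exactly $\nu\omega_j$ observations of type $j$, for each $j$. Delete $r$ uniformly chosen members from each pool, independently across pools. Each $U(v;g)$ for the full pools is the average over deletions of the same quantity for the reduced pools. Since $D_s$ is a nonnegative convex function of these quantities, $\E D_s(x^{\sigma_u})^p\le\E(D')^p$.

Write $\mathrm{Mult}_k$ for the multinomial mass function with $k$ trials and probabilities $\omega$. The vector of type counts in a reduced pool takes the value $e$ with probability
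\[
\mathrm{Mult}_{\nu-r}(e)\,\frac{\mathrm{Mult}_r(\nu\omega-e)}{\mathrm{Mult}_\nu(\nu\omega)} .
\]
A multinomial vector is a vector of independent Poisson variables conditioned on its sum, and the atoms of a Poisson law with mean $z$ are at most $z^{-1/2}$. Together with Stirling's formula, this gives
\[
\max_e\mathrm{Mult}_r(e)\le Cr^{-J/2}\prod_j\omega_j^{-1/2},\qquad
\mathrm{Mult}_\nu(\nu\omega)\ge C^{-1}\nu^{-J/2}\prod_j\omega_j^{-1/2}.
\]
The second bound uses that the numbers $\nu\omega_j$ are positive integers. The ratio above is therefore at most $C(\nu/r)^{J/2}\le C\eps^{-J}$.

The $J+1$ pools are independent, and $D'$ is symmetric within each. So $\E(D')^p$ is at most $C\eps^{-J(J+1)}$ times its value for independent observations from the mixture $\sum_j\omega_jF_j$. By Step 1 and Markov's inequality,
\[
\P(D_s(x^{\sigma_u})>\sqrt\kappa)\le C\eps^{-J(J+1)}\kappa^{p/2}\le Cb^{-J-2},
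\]
where we used $\eps^{-1}\le b^{1/10}$ and $\kappa\le b^{-2/5}$. \qed

\subsubsection{Proof for Lemma \ref{lem:predict}}

Let $I$ be light, let $v=v(I,t^*)$, and let $H$ be the set of positions that $I$ maps outside the pools. Then $|H|\le J\ell$. For $i\in H$, the observation $x_{I(i)}$ has law $F_{v_i}$ and is independent of the pools. For $i\notin H$, it lies in pool $v_i$. Hence
\[
\E(\bphi(x_I)\mid\cR)=U(v;\bphi^H).
\]
By Lemma~\ref{lem:replace}(i), this is within $C\kappa$ of $U(v;\bphi)$ in $L^1$. Averaging over $I=I_1$ proves the first assertion.

Write $h=h_2(t^*)$. Averaging over $I=I_2$ and using Lemma~\ref{lem:counts} gives $\E|\E(\mu\mid\cR)-h|\le C\kappa$. Since $h$ is $\cR$-measurable and lies in $[0,1]$, it follows that $|\E[h(\mu-h)]|\le C\kappa$. It thus suffices to prove
\begin{equation}\label{eq:cross}
|\E[\mu(\mu-h)]|\le C\kappa .
\end{equation}

Let $I$ have the law of $I_2$. When $I$ is light, let $I'$ be a uniformly chosen selection that fills the word $v(I,t^*)$ from the pools. Up to an error bounded by $C\kappa$ for all data,
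\[
\mu-h=\E^*\big[(\bphi(x_I)-\bphi(x_{I'}))\one\{I\text{ is light}\}\big].
\]
Also, $\mu=\E^*f(x^\sigma)$ for a uniform block permutation $\sigma$ independent of $(I,I')$. So \eqref{eq:cross} follows if we show, for each fixed pair $(I,I')$ of this kind, that
\begin{equation}\label{eq:pair}
\E^*\Big|\E\big[f(x^\sigma)(\bphi(x_I)-\bphi(x_{I'}))\big]\Big|\le C\kappa ,
\end{equation}
where $\E^*$ now averages over $\sigma$ only.

Given $\sigma$, let \emph{cell} $(j,k)$ consist of the indices of type $j$ in $\sigma(S_k)$. Let $w$ and $w'$ be the words that list the cells visited by $I$ and $I'$. Let $U_\sigma$ denote the averages $U$ formed with the cells as pools. Permutations within cells preserve both the law of $x$ and the value of $f(x^\sigma)$. Therefore
\begin{equation}\label{eq:cells}
\Big|\E\big[f(x^\sigma)(\bphi(x_I)-\bphi(x_{I'}))\big]\Big|\le\|U_\sigma(w;\bphi)-U_\sigma(w';\bphi)\|_1\le 1 .
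\end{equation}

For each window and each $j$, the selections $I$ and $I'$ take equally many indices of type $j$. Corresponding entries of the tables of $w$ and $w'$ thus have the form $|G\cap\sigma(S_k)|$ and $|G'\cap\sigma(S_k)|$, for fixed sets with $|G|=|G'|$. There are $(J+1)b^2$ entries. By Lemma~\ref{lem:counts}, the $\ell_1$ distance $\Delta$ between the tables satisfies $\E^*\Delta\le Cb^2n/\sqrt q$. Rearranging $w'$ among positions of the same window and type, we may assume that the two words differ in at most $\Delta$ positions and have the same type at every position.

By \eqref{eq:spare}, each of $I$ and $I'$ leaves a fixed set of at least $2r$ indices of each type unused. Apply Lemma~\ref{lem:counts} and Markov's inequality to these sets, with a union bound over the cells. Both words then leave at least $r/b$ members of every cell unused, except on a set of $\sigma$ of probability at most $Cb^2n/(r\sqrt q)$. By \eqref{eq:cells}, Lemma~\ref{lem:replace}(ii) and \eqref{eq:params}, the left side of \eqref{eq:pair} is at most
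\[
C\,\frac{b^2n}{r\sqrt q}+C\Big(\frac{b^3n}{r\sqrt q}\Big)^{1/2}\le C\kappa .
\]
This proves the lemma and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:range}}\label{app:range}

We may assume that $c\le1/4$. Write $N=N_n$, and let $z_\alpha>0$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. Take $F_0=\mathcal N(-n^{-1/2},1)$ and $F_1=\mathcal N(n^{-1/2},1)$. Let $\phi_n$ be the one-sided permutation test based on the difference between the means of the two halves. It has the same limiting power as the two-sample $t$-test \citep{H52}, namely $\Phi(1-z_\alpha)$.

Let $P_0$ be the law of $N$ independent standard normal variables, and put
\[
Z=N^{-1/2}\Big(\sum_{i>N/2}y_i-\sum_{i\le N/2}y_i\Big).
\]
The likelihood ratio of the alternative to $P_0$ is $R_n(Z)$, where $R_n(z)=\exp(\sqrt{N/n}\,z-N/(2n))$. The Neyman--Pearson test $\xi_n=\one\{Z>z_\alpha\}$ also has limiting power $\Phi(1-z_\alpha)$.

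Suppose that the conclusion fails. Since $\E_{P_0}\psi_n\le\alpha$, along a subsequence
\[
\E_{P_0}\big[|\xi_n-\psi_n|\,|R_n(Z)-R_n(z_\alpha)|\big]\le\E^N_{\lambda_n}(\xi_n-\psi_n)\to0 .
\]
As $Z$ is standard normal under $P_0$ and $N/n\to1$, this implies $\E_{P_0}|\xi_n-\psi_n|\to0$.

Let $m=\lfloor cn\rfloor$, and let $Q_n$ be the law of
\[
y_i=\zeta_i+m^{-1}(\eta_{i+1}+\dots+\eta_{i+m}),\qquad i\in[N],
\]
where all $\zeta_i$ and $\eta_i$ are independent standard normal. This sequence is stationary, Gaussian and $m_n$-dependent. Its covariance matrix exceeds the identity by a positive semidefinite matrix of trace $N/m$. Hence the relative entropy $\mathrm{KL}(Q_n\|P_0)\le N/(2m)$ is bounded. For every $t>0$, the entropy inequality gives
\[
t\,\E_{Q_n}|\xi_n-\psi_n|\le\mathrm{KL}(Q_n\|P_0)+\log\E_{P_0}e^{t|\xi_n-\psi_n|}.
\]
Letting $n\to\infty$ and then $t\to\infty$ shows that $\E_{Q_n}|\xi_n-\psi_n|\to0$.

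For $1\le k\le m$, the coefficient of $\eta_{k+1}$ in $Z$ is $-k/(m\sqrt N)$. Under $Q_n$, therefore, $Z$ is centered normal with variance at least $1+m/(3N)$. It follows that
\[
\liminf\E_{Q_n}\psi_n\ge1-\Phi\big(z_\alpha/\sqrt{1+c/3}\big)>\alpha,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:extra}}\label{app:extra}

Let $\Y=\mathbb F^n$ for a finite field $\mathbb F$. In this proof, $o(1)$ refers to $|\mathbb F|\to\infty$ with $n$ fixed. Call an interval $H=\{\tau_1+1,\dots,\tau_2\}$ \emph{admissible} if $\tau_1$, $\tau_2-\tau_1$ and $n-\tau_2$ are all at least $n/10$. Let $G_H$ be the set of samples $(y_1,\dots,y_n)$ whose linear relations form a one-dimensional space, spanned by a vector with support $H$.

Let $\phi$ be the indicator of the union of the sets $G_H$ over admissible $H$. A uniform permutation maps a support of size $k$ to an interval with probability at most $n/\binom nk$. For $n/10\le k\le4n/5$ and large $n$, this is at most $\alpha$. So \eqref{eq:perm} holds.

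Under the prior, $H$ is a uniform admissible interval and $\theta_j=\tau_j/n$. The laws $F_0$ and $F_2$ are uniform on $\Y$, and $F_1$ is uniform on a uniformly chosen subspace of dimension $|H|-1$. Given $H$, the sample lies in $G_H$ with probability $1-o(1)$. Each point of $G_H$ determines the subspace, so all points of $G_H$ are equally likely. The law of the sample is thus within $o(1)$ of the uniform law on $G_H$, and $\phi$ has average power $1-o(1)$.

To define $Q$, mark each integer independently with probability $2/n$. Let $w_i=0$ if $i$ is marked, and let the other $w_i$ be independent and uniform on $\Y$. With independent uniform nonzero scalars $c_i$, put
\[
y_i=c_i(w_i-w_{i-1}).
\]
This sequence is stationary and $1$-dependent. Consider the event that $\tau_1$ and $\tau_2$ are the only marks in $\{0,\dots,n\}$. These events are disjoint and equally likely for the different admissible $H$. As $n\to\infty$ their total probability tends to $2(0.7)^2e^{-2}>1/8$.

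Given such an event and the scalars, the sample is uniform on $\{y:\sum_{i\in H}c_i^{-1}y_i=0\}$. It lies in $G_H$ with probability $1-o(1)$, and every point of $G_H$ is compatible with the same number of choices of the scalars. So, given the event, the law of the sample is again within $o(1)$ of the uniform law on $G_H$. The average power of any test $\psi$ is therefore at most $8\E_Q\psi+o(1)$, uniformly in $\psi$. Taking $\mathbb F$ large completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rho}}\label{app:rho}

Put $\gamma=\delta/\sqrt N$. Under the prior, $\theta_1=\tau/N$ with $\tau$ uniform on the integers in $[N/10,9N/10]$. The laws $F_0$ and $F_1$ are normal with identity covariance, and their means are $\gamma$ times two independent standard normal vectors.

Let $\phi$ reject if there is a $k\in[n-1]$ such that every distance within $\{y_1,\dots,y_k\}$ or within $\{y_{k+1},\dots,y_n\}$ is smaller than every distance between the two sets. A sample has at most one division into two nonempty parts with this property. Indeed, two such divisions are the components of nested threshold graphs, so one refines the other and they are equal. The average in \eqref{eq:perm} is thus at most $2/n\le\alpha$. As $d\to\infty$, the squared distances divided by $d$ tend in probability to $2$ within segments and to $2+2\gamma^2$ between them. The average power of $\phi$ therefore tends to one.

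Let $(w_i)$ be the stationary Markov chain on $\mathbb R^d$ that, at each step, is redrawn from the standard normal law with probability $1/N$ and otherwise stays where it is. Let $Q$ be the law of $y_i=\zeta_i+\gamma w_i$, with independent standard normal vectors $\zeta_i$. Consider the event that exactly one redraw occurs at times $2,\dots,N$, and that it occurs at a time $\tau+1$ with $\tau\in[N/10,9N/10]$. Its probability is at least $(0.8-1/N)/e>1/4$. Given this event, $(y_1,\dots,y_N)$ has exactly the law that it has under the prior. So every test $\psi$ has average power at most $4\E_Q\psi$.

It remains to bound $\rho_Q$. The redraw times are independent of $w_0$. Given these times, the past $(y_i)_{i\le0}$ involves $w_0$ only through its last $G$ observations, where $G$ is geometric with mean $N$. The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation; this is the theorem of \citet{G41} in its standard vector form. For every centered square-integrable $g(w_0)$, it gives
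\[
\E\Big[\E\big(g(w_0)\mid(y_i)_{i\le0}\big)^2\Big]\le\E\Big[\frac{G\gamma^2}{1+G\gamma^2}\Big]\E g(w_0)^2\le\delta^2\,\E g(w_0)^2 .
\]
Also, $\E(g(w_k)\mid w_0)=(1-1/N)^kg(w_0)$. Finally, $(y_i)_{i\le0}$, $w_0$, $w_k$ and $(y_i)_{i\ge k}$ form a Markov chain in this order. Composing the conditional expectations gives $\rho_Q(k)\le\delta(1-1/N)^k$. \qed

\end{document}
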